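# Global and Simultaneous Testing for Sparse Differences Between Two High-Dimensional Logistic Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two logistic regressions may differ in a few coefficients although neither is sparse. We study how large the differences must be to be found. There are two samples of size $n$, with $p\ge n$ covariates, no intercepts and regression vectors of bounded norm. The samples share an unknown covariate distribution whose two-dimensional marginal densities satisfy upper and lower bounds. The difference has $d$ nonzero entries and norm at most $D$, where $2\le d\le p^\gamma$, $\gamma<1/2$, $d\log p=o(n)$ and $D\ge\sqrt{d\log p/n}$.

A global test detects differences of order $\sqrt{\log p/n}$ without sparsity of either regression vector. Locating them with false discovery rate control is harder. For otherwise unrestricted vectors and $p\ge n^2$, the minimax signal strength is of order $d^{-1/6}(D\log p/n)^{1/3}$. For a $k$-sparse baseline with $2d\le k\le\min(p^\gamma,n/\log p)$ and fixed $d$ and $D$, it is of order $\sqrt{\log p/n}+k^{1/3}(\log p/n)^{2/3}$. When $k\gg\sqrt{n/\log p}$, this lies strictly between the parametric rate and the debiasing rate $k\log p/n$. Given the parameters of the model class, a procedure running in $O(np)$ operations attains both minimax rates. It concentrates on subjects whose risks under the two models are nearly equal.

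*KEY WORDS*: Cube-root rate; False discovery rate; Minimax lower bound; Non-collapsibility; Two-sample testing.

## 1 INTRODUCTION

Studies with a binary outcome often ask which covariates act differently under two conditions, such as the two arms of a randomized trial. In genomic applications the outcome may depend on a great many covariates while the treatment modifies only a few of their effects. Sparsity is then more plausible for the difference between the regressions than for either regression.

We observe two independent i.i.d. samples $(X_i^{(\ell)},y_i^{(\ell)})$, $i=1,\dots,n$, $\ell=1,2$, with

$$
X_i^{(\ell)}\sim P,\qquad y_i^{(\ell)}\mid X_i^{(\ell)}\sim \text{Bernoulli}\big(f(X_i^{(\ell)\top}\beta^{(\ell)})\big),\qquad f(u)=\frac{e^u}{1+e^u}. \tag{1.1}
$$

The distribution $P$ on $\mathbb R^p$ is unknown and common to the two groups, as it is under randomization. The parameter of interest is $\Delta=\beta^{(1)}-\beta^{(2)}$.

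### 1.1 Global and Simultaneous Testing for Differences

We consider the global null $H_0:\Delta=0$ and the individual nulls $H_{0,j}:\Delta_j=0$. Ma, Cai and Li (2021, Section 4) proposed tests for both by debiasing each regression separately. Their theory requires sparse precision matrices and regression vectors with $o(\sqrt n/\log^{5/2}p)$ nonzero entries. They remark that nonlinearity prevents their analysis from relaxing this sparsity even when the precision matrix is known. Their optimality theory concerns the one-sample global test. This leaves open how well differential covariates can be identified when the two regressions cannot be debiased, or cannot be estimated at all.

Let $\Delta$ have $d$ nonzero entries and norm at most $D$. Let $\varepsilon\le 1$ be the order of the squared error with which the baseline $\beta^{(2)}$ is estimated. Thus $\varepsilon=\min(k\log p/n,1)$ for a $k$-sparse baseline, and $\varepsilon=1$ for an unrestricted one. Under conditions (A1) and (A2) of Section 2, we obtain three results.

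1. A global test with finite-sample level $\alpha$ has high power once $\|\Delta\|\gtrsim\sqrt{d\log p/n}$, whatever the baseline. This order is optimal for $d\le p^\gamma$, $\gamma<1/2$.

2. A linear-time multiple testing procedure controls the false discovery rate (FDR). It finds most of the $d$ differences once they exceed a constant multiple of
$$
\sqrt{\frac{\log p}{n}}+d^{-1/6}\Big(\frac{D\varepsilon\log p}{n}\Big)^{1/3}. \tag{1.2}
$$
It adapts to $D$ and needs no sparsity of the precision matrix.

3. The rate (1.2) is minimax optimal in the three settings of Corollary 1. These include unrestricted baselines with $p\ge n^2$, and $k$-sparse baselines with $2d\le k\le p^\gamma$ and fixed $d\ge2$. In the latter case the lower bound holds for a single known design.

The second term of (1.2) comes from the nonlinear link. It shows that one large difference makes the small ones harder to find, and that a cube-root rate can be optimal in a correctly specified logistic model.

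### 1.2 Other Related Work

Two-sample tests for sparse linear models were studied by Charbonnier, Verzelen and Villers (2015) and Xia, Cai and Cai (2018). Gao and Wang (2022) allow dense linear regressions when $p$ is below the total sample size. Tian et al. (2014) use randomization to remove main effects. Javanmard and Javadi (2019) study FDR control with the debiased Lasso.

For one sparse binary regression, Cai, Guo and Ma (2023) show that optimal confidence intervals for a coefficient have length of order $n^{-1/2}+k\log p/n$. Chen, Liu and Mukherjee (2024) treat dense generalized linear models with $p$ proportional to $n$, mainly for Gaussian designs with known covariance. The attenuation of odds ratios by omitted covariates is classical (Gail, Wieand and Piantadosi, 1984), as is its effect on group comparisons (Mood, 2010).

Our algorithm borrows localization near a hyperplane from halfspace learning (Balcan, Broder and Zhang, 2007; Zhang, Shen and Awasthi, 2020). Our design condition resembles that of Diakonikolas et al. (2020). We also use iterative hard thresholding as analyzed by Jain, Tewari and Kar (2014), and the median of means (see Lugosi and Mendelson, 2019). The lower bounds use the sparse mixtures of Ingster, Tsybakov and Verzelen (2010) and the hidden-direction calculation of Diakonikolas, Kane and Stewart (2017). Section 3.4 discusses the closest methods.

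### 1.3 Organization of the Paper and Notations

Section 2 treats the global null, and Section 3 treats multiple testing. Section 4 discusses limitations. The theorems are proved in Section 5 and the lemmas in Section 6.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\dot f$ for the derivative of $f$. The vector $[x]_s$ keeps the $s$ entries of $x$ that are largest in absolute value and sets the others to zero. Ties are broken by index, and $[x]_s=x$ if $s\ge p$. We put $\|x\|_{(s)}=\|[x]_s\|$. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities in each statement, such as $M,B,\alpha,\delta$ and $\gamma$.

## 2 GLOBAL HYPOTHESIS TESTING

Throughout the paper, $n\to\infty$, $p\ge n$ and $d\log p=o(n)$. Fix $M\ge20$ and $B\ge1$.

**(A1).** For every $2\times p$ matrix $V$ with orthonormal rows and $X\sim P$, the vector $VX$ has a density lying between $M^{-1}1\{\|z\|\le 1/M\}$ and $M\exp(-\|z\|^2/M)$.

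**(A2).** $\|\beta^{(1)}\|,\|\beta^{(2)}\|\le B$ and $\|\Delta\|_0\le d$. There is a $k$-sparse vector $\beta^\circ$ with $\|\beta^\circ\|\le B$ and $\|\beta^{(2)}-\beta^\circ\|^2\le\nu$.

For large enough $M$, (A1) holds for centered Gaussian designs whose covariance eigenvalues are bounded away from $0$ and $\infty$. It also holds for any law whose density relative to such a Gaussian lies between two positive constants. In (A2), $\nu=0$ gives an exactly sparse baseline and $\nu=B^2$ imposes no sparsity. Intermediate values allow a dense background.

Let $\Theta=\Theta(d,k,\nu)$ be the set of $\theta=(\beta^{(1)},\beta^{(2)},P)$ satisfying (A1) and (A2), where $d,k\ge1$. Put

$$
L=\frac{d\log p}{n},\qquad \varepsilon=\min\Big\{1,\ \nu+\frac{k\log p}{n}\Big\},\qquad \nu'=\min\Big\{\nu,\ 1,\ \frac{\sqrt p}{n}\Big\}.
$$

### 2.1 The Test Statistic and Its Optimality

Let $\xi_i=X_i^{(1)}y_i^{(1)}-X_i^{(2)}y_i^{(2)}$. With the convention $0/0=0$, define

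$$
M_n=\max_{j\le p}\frac{(\sum_i\xi_{ij})^2}{\sum_i\xi_{ij}^2},\qquad \Phi_\alpha=1\{M_n>2\log(2p/\alpha)\}.
$$

**Theorem 1.** *Fix $\alpha,\delta\in(0,1)$. The test $\Phi_\alpha$ has level $\alpha$. Its power is at least $1-\delta$ at every $\theta\in\Theta$ with $\|\Delta\|\ge C\sqrt L$. If $d\le p^\gamma$ for a fixed $\gamma<1/2$, every level-$\alpha$ test has power at most $\alpha+o(1)$ at some $\theta\in\Theta$ whose difference has $d$ entries equal to $c\sqrt{\log p/n}$.*

### 2.2 The Role of the Common Design

Some relation between the two covariate distributions is necessary. The following statement adapts the confounding argument of Cai and Guo (2017).

**Proposition 1.** *Fix $\alpha,\eta\in(0,1)$, and let $\nu>0$ and $n=o(p)$. Enlarge $\Theta$ by allowing the groups to have different Gaussian designs, each satisfying (A1). For large $n$, every level-$\alpha$ test of $H_0$ has power at most $\alpha+\eta$ at some parameter with $\|\Delta\|_0=1$ and $\|\Delta\|=c\nu'$.*

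For unrestricted baselines and $p\ge n^2$, this undetectable difference has constant size.

## 3 LARGE-SCALE MULTIPLE TESTING

A procedure returns a set $\hat S$ of rejected hypotheses. Its false discovery proportion is $\mathrm{FDP}=|\hat S\setminus\operatorname{supp}\Delta|/\max(|\hat S|,1)$, and $\mathrm{FDR}_\theta=\mathbb E_\theta\mathrm{FDP}$.

### 3.1 Construction of the Procedure via Localized Scores

As in Ma, Cai and Li (2021), we use inverse-weighted residuals

$$
R_b(x,y)=\frac{y-f(x^\top b)}{\dot f(x^\top b)}.
$$

An *observation* will mean the pair formed by the $i$th subjects of the two samples. For a working baseline $b$, a working difference $\Gamma$ and a weight function $\pi$, its score is

$$
\psi(\Gamma,\pi)=\pi(X^{(1)})X^{(1)}R_{b+\Gamma}(X^{(1)},y^{(1)})-\pi(X^{(2)})X^{(2)}R_b(X^{(2)},y^{(2)}). \tag{3.1}
$$

We use either $\pi\equiv1$ or a band weight

$$
\pi_{u,w}(x)=w^{-1}1\{|u^\top x|\le w\},\qquad \|u\|=1,\quad 0<w\le1.
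$$

Lemma 2 below shows that the bias caused by an inaccurate baseline is of order $|x^\top\Gamma|\{x^\top(\beta^{(2)}-b)\}^2$. It therefore vanishes where the two working risks agree. A band of width $w$ around that hyperplane gives bias of order $D\varepsilon w$ and noise of order $\sqrt{L/w}$. Balancing them gives $(D\varepsilon L)^{1/3}$. A narrow band is informative about the direction of $\Delta$, which is enough to determine its support. Since the hyperplane is unknown, we narrow the band gradually.

The *median of means* of a batch divides it into $\lceil24\log p\rceil$ groups of equal size, discards any remainder, and takes the coordinatewise median of the group means.

The algorithm has constants $\kappa_0,\kappa,c_1\in(0,1]$ and $K,K_1,\dots,K_4\ge1$. They depend only on $(M,B)$ and are chosen in Section 5. Put $q=1-\kappa^4/8$ and $A=\lceil64\kappa^{-8}\rceil$.

**Descent.** The inputs are a score, a sparsity level $r$, a starting point $\vartheta_0$, and radii $t_0$ and $t_{\min}$. For $j=0,1,\dots$, as long as $t_j=q^jt_0>t_{\min}$, take

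$$
n_j=\Big\lceil\frac{Kr\log p}{w_jt_j^2}\Big\rceil
$$

unused observations. Let $G_j$ be the median of means of their scores at $\vartheta_j$, and set $\vartheta_{j+1}=[\vartheta_j+\kappa^3G_j]_{Ar}$. Return the last iterate. Unless stated otherwise, $w_j=1$.

**Algorithm 1** (computation of $\hat\Delta$ and $\hat\tau$).

*Step 1 (baseline).* Run the descent with score $X^{(2)}\{y^{(2)}-f(X^{(2)\top}\vartheta)\}$ and
$$r=k,\quad \vartheta_0=0,\quad t_0=B,\quad t_{\min}=K_1\sqrt{\nu+k\log p/n}.$$
Call the output $b$ and use it in (3.1).

*Step 2 (screening).* Let $G$ be the median of means of $\psi(0,1)$ over $\lfloor n/4\rfloor$ unused observations. Put
$$N=\|G\|_{(Ad)},\qquad \hat\tau=K_4\{\sqrt L+(N\varepsilon L)^{1/3}\}.$$
If $N\le K_2\sqrt L$ or $N>4B/\kappa_0$, return $\hat\Delta=0$.

*Step 3 (length).* Run the descent with score $\psi(\vartheta,1)$ and
$$r=d,\quad \vartheta_0=0,\quad t_0=2N/\kappa_0,\quad t_{\min}=t_*:=K_3(N\varepsilon+\sqrt L).$$
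Let $\hat D$ be the point of $[\kappa_0N/2,\,2N/\kappa_0]$ closest to the norm of the output.

*Step 4 (direction).* Run the descent with
$$r=d,\quad \vartheta_0=\hat D[G]_{Ad}/N,\quad t_0=\sqrt2\hat D,\quad t_{\min}=\hat\tau.$$
At iteration $j$, use the score $\psi(\vartheta_j,\pi_{u_j,w_j})$ with
$$u_j=\vartheta_j/\hat D,\qquad w_j=c_1\min(1,t_j/t_*).$$
Replace $G_j$ by $(I-u_ju_j^\top)G_j$ before the update, and rescale $\vartheta_{j+1}$ to norm $\hat D$ after it. The output is $\hat\Delta$.

The tests follow from a step-up rule in the manner of Benjamini and Hochberg (1995).

**Procedure 1.** For $r=1,\dots,p$, let
$$S(r)=\big\{j:|\hat\Delta_j|>\hat\tau\sqrt{2/(\alpha r)}\big\}.$$
Reject the hypotheses in $S(\hat r)$, where $\hat r$ is the largest $r$ with $|S(r)|\ge r$. Reject nothing if there is no such $r$.

### 3.2 Theoretical Properties of the Procedure

**Theorem 2.** *For suitable constants and all large $n$, Algorithm 1 uses at most $n$ observations and $O(np)$ operations. For every $\theta\in\Theta$, with probability at least $1-1/p$, there is $\lambda\in[C^{-1},C]$ such that*

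$$
\|\hat\Delta-\lambda\Delta\|\le\hat\tau\le C\{\sqrt L+(\|\Delta\|\varepsilon L)^{1/3}\}. \tag{3.2}
$$

**Theorem 3.** *Fix $\alpha,\delta\in(0,1)$. For large $n$, Procedure 1 satisfies $\sup_{\theta\in\Theta}\mathrm{FDR}_\theta\le\alpha$. For every $\theta\in\Theta$ and every set of $m\ge1$ indices with*

$$
|\Delta_j|\ge Cm^{-1/2}\{\sqrt L+(\|\Delta\|\varepsilon L)^{1/3}\},
$$

*the expected fraction of these indices that is rejected is at least $1-\delta$.*

FDR control requires no minimum signal strength and no weak dependence among the statistics. By (3.2), rejecting only when $|\hat\Delta_j|>\hat\tau$ gives family-wise error at most $1/p$.

### 3.3 Minimax Separation Distance and Optimality

Let $\Theta_1(\rho,D)$ consist of those $\theta\in\Theta$ for which $\|\Delta\|\le D$ and $\Delta$ has exactly $d$ nonzero entries, each at least $\rho$ in absolute value. The *minimax separation distance* $\rho^*$ is the infimum of the $\rho$ for which some procedure satisfies

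$$
\sup_{\theta\in\Theta}\mathrm{FDR}_\theta\le\alpha,\qquad \inf_{\theta\in\Theta_1(\rho,D)}\frac{\mathbb E_\theta|\hat S\cap\operatorname{supp}\Delta|}{d}\ge1-\delta.
$$

Theorem 3 with $m=d$ bounds $\rho^*$ by a multiple of (1.2).

**Theorem 4.** *Fix $\alpha,\delta>0$ with $\alpha+2\delta<1$, and fix $0<\gamma<1/2$. Suppose that $4\le2d\le k\le p^\gamma$ and $\sqrt L\le D\le2B$. For large $n$, the following bounds hold.*

*(i)*
$$
\rho^*\ge c\Big\{\sqrt{\frac{\log p}{n}}+d^{-1/6}\Big(\frac{D\nu'\log p}{n}\Big)^{1/3}\Big\}.
$$

*(ii) With $\varepsilon_k=\min(k\log p/n,1)$,*
$$
\rho^*\ge \frac{c}{\sqrt d}\Big\{\sqrt{\frac{\log p}{n}}+\Big(\frac{D\varepsilon_k\log p}{n}\Big)^{1/3}\Big\}.
$$
*This bound persists when both regression vectors are $k$-sparse and $P$ is a suitable known distribution with diagonal covariance, depending on $(n,p,k,d,D)$.*

**Corollary 1.** *Let $\alpha,\delta,\gamma$ and $D$ be as in Theorem 4.*

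*(a) (Unrestricted baseline.) If $\nu=B^2$, $p\ge n^2$ and $2\le d\le p^\gamma$, then*
$$\rho^*\asymp d^{-1/6}(D\log p/n)^{1/3}.$$

*(b) (Dense background.) If $4\le 2d\le k\le p^\gamma$ and $k\log p/n\le\nu\le\min(1,\sqrt p/n)$, then*
$$\rho^*\asymp\sqrt{\log p/n}+d^{-1/6}(D\nu\log p/n)^{1/3}.$$

*(c) (Sparse baseline.) If $\nu=0$, $d\ge2$ is fixed and $2d\le k\le\min(p^\gamma,n/\log p)$, then*
$$\rho^*\asymp\sqrt{\log p/n}+(Dk)^{1/3}(\log p/n)^{2/3}.$$

Each part combines Theorems 3 and 4. In (a), $\Theta$ does not depend on $k$, so Theorem 4 applies with $k=2d$ and a slightly larger $\gamma$. In all three settings, the rate $\sqrt{\log p/n}$ is attainable if and only if $D\varepsilon\lesssim\sqrt L$.

### 3.4 Comparison with Existing Works

*Separate debiasing.* Take $D\asymp1$ in Corollary 1(c). The parametric rate is attainable exactly when $k\lesssim\sqrt{n/\log p}$. Thus, for two-sample multiple testing over our design class, a sparsity restriction like that of Ma, Cai and Li (2021) is necessary for every procedure that achieves this rate.

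Beyond the threshold, however, differences can be found well below the optimal interval length $k\log p/n$ for a single coefficient. At $k=n^{3/4}$ the two orders are $n^{-5/12}$ and $n^{-1/4}$, up to powers of $\log p$. The tests of Ma, Cai and Li allow different designs in the two groups and discrete covariates, so our assumptions do not contain theirs.

*Orthogonal scores.* Gao and Hastie (2021) and Nekipelov, Semenova and Syrgkanis (2022) estimate effects on the log-odds scale with an error of second order in the nuisance error. Step 3 is an estimator of this kind, with error of order $\sqrt L+D\varepsilon$. Localization replaces $D\varepsilon$ by $(D\varepsilon)^{1/3}(\sqrt L)^{2/3}$. This tends to zero even when the baseline is not estimated consistently.

*Maximum score.* The difference between the two risks has the sign of $x^\top\Delta$. Sign restrictions of this type underlie the estimators of Manski (1975, 1987), whose cube-root behavior goes back to Kim and Pollard (1990). Mukherjee, Banerjee and Ritov (2021) treat growing dimension, and Feng, Ning and Zhao (2022) treat smoothed versions. A cube-root upper bound at $\varepsilon=1$ is therefore to be expected.

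The lower bounds in that literature vary an unknown regression function, whereas (1.1) is correctly specified. Theorem 4 shows that a high-dimensional linear baseline creates the same difficulty. Theorem 2 gives the dependence on $\varepsilon$ and $D$ and avoids a combinatorial search.

## 4 DISCUSSION

The lower bounds rest on non-collapsibility. An undetectable part of the baseline acts as a random effect and attenuates the odds ratio. If its variance depends on other covariates, the attenuation can conceal a tilt of the hyperplane $\{x^\top\Delta=0\}$ outside a region of small probability, mostly near the hyperplane. For linear models with a common design, $\mathbb E\xi_i=\mathbb E[XX^\top]\Delta$ does not involve the baseline, and this mechanism is absent.

Several questions remain open. The least favorable designs are conditionally Gaussian with nonsmooth conditional variances, and faster rates may be possible for Gaussian or smooth designs. For an exactly sparse baseline and growing $d$, our bounds can differ by a factor $d^{1/3}$. They also need not match for unrestricted baselines with $p\ll n^2$. Discrete covariates and group-specific intercepts are not covered.

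Finally, the procedure requires $d,k,\nu,M$ and $B$, and its constants are conservative. We have not studied data-driven calibration or numerical performance.

## 5 PROOFS OF THE MAIN THEOREMS

We begin with Theorems 2 and 3, which use three lemmas.

**Lemma 1.** *Assume (A1), and let $\pi\equiv1$ or $\pi=\pi_{u,w}$. For any fixed number of vectors $a_i$ of norm at most $R$, and any fixed number of vectors $v_i$,*

$$
\mathbb E\Big[\pi(X)\prod_i|v_i^\top X|\,\exp\Big(\sum_i|a_i^\top X|\Big)\Big]\le C\prod_i\|v_i\|. \tag{5.1}
$$

*If $|\log h(x)|\le2+|a_1^\top x|+|a_2^\top x|$, the matrix $H=\mathbb E[\pi(X)h(X)XX^\top]$ satisfies $\|H\|\le C$ and $v^\top Hv\ge c\|v\|^2$. The last bound holds for all $v$ when $\pi\equiv1$, and for all $v\perp u$ otherwise. The constants depend on $M$, $R$ and the numbers of vectors, but not on $u$ or $w$.*

**Lemma 2.** *Let $e(x)=x^\top(\beta^{(2)}-b)$. Then*

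$$
\mathbb E\psi(\Gamma,\pi)=\mathbb E[\pi(X)h(X)XX^\top](\Delta-\Gamma)+\mathbb E[\pi(X)X\,\mathrm{rem}(X)],
$$

*where*

$$
|\log h(x)|\le|e(x)|+|x^\top(\Delta-\Gamma)|,\qquad |\mathrm{rem}(x)|\le\tfrac14|x^\top\Gamma|\,e(x)^2\exp|e(x)|.
$$

**Lemma 3.** *Let $\vartheta^*$ be $r$-sparse and $\|\vartheta-\vartheta^*\|\le t$. Suppose that $G=g+\xi$, where*

$$
g^\top(\vartheta^*-\vartheta)\ge\kappa\|\vartheta^*-\vartheta\|^2,\qquad \|g\|\le\kappa^{-1}\|\vartheta^*-\vartheta\|, \tag{5.2}
$$

*and $\|\xi\|_{(2Ar)}\le\kappa t/4$. Then $\|[\vartheta+\kappa^3G]_{Ar}-\vartheta^*\|\le qt$.*

### Proof of Theorem 2

Choose $\kappa_0$ so that the matrices of Lemma 1 with $\pi\equiv1$ and $R=3B$ have eigenvalues in $[\kappa_0,\kappa_0^{-1}]$. The other constants are chosen in the order $\kappa,K,K_1,K_2,K_3,c_1,K_4$, with $\kappa\le\kappa_0$. The induction below keeps the iterates of Step 1 within norm $2B$ and those of Steps 3 and 4 within norm $16B/\kappa_0^2$. Hence the constants from Lemma 1 do not depend on $\kappa$ or on later choices.

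*Sample size and running time.* The initial radii are bounded in terms of $(M,B)$. For large $K$, every descent batch therefore satisfies
$$\lceil24\log p\rceil\le n_j\le \frac{2Kr\log p}{w_jt_j^2}.$$
Summing geometric series shows that Steps 1, 3 and 4 use at most

$$
\frac{Cn}{K_1^2},\qquad \frac{Cn}{K_3^2},\qquad \frac{CnL}{c_1}\Big(\frac1{\hat\tau^2}+\frac{t_*}{\hat\tau^3}\Big)\le\frac{Cn}{c_1}\Big(\frac1{K_4^2}+\frac{K_3}{K_4^3}\Big)
$$

observations, respectively. Here $C$ depends only on $K$ and $q$. Each bound is at most $n/4$ when $K_1,K_3,K_4$ are large. Every observation is used once, at cost $O(p)$. Medians and thresholds are computed by linear-time selection, so the total cost is $O(np)$.

*Sampling error.* Condition on the past, and consider a batch of size $n'$ whose score coordinates have variance at most $\sigma_0^2$. By Chebyshev's inequality, each coordinate of each group mean is within $C\sigma_0\sqrt{\log p/n'}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, its median fails this bound with probability at most $p^{-3}$.

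There are $p$ coordinates and at most $n\le p$ batches. All these bounds thus hold with probability at least $1-1/p$, and we work on that event.

For the band weight, $\pi^2=\pi/w$. Also $1/\dot f(s)\le4e^{|s|}$. So (5.1) gives $\sigma_0^2\le C/w_j$. For large $K$, with expectations conditional on the past,

$$
\|G_j-\mathbb E(\text{score})\|_{(2Ar)}\le C\sqrt{A/K}\,t_j\le\kappa t_j/16. \tag{5.3}
$$

In Step 4, projecting orthogonally to the $Ad$-sparse unit vector $u_j$ at most doubles this bound. To apply Lemma 3, it therefore suffices to write the mean score, projected in Step 4, as a vector $g$ satisfying (5.2) plus a bias of norm at most $\kappa t_j/8$.

*Step 1.* The target is $\beta^\circ$, which is within $t_0=B$ of the starting point. The mean score is

$$
H(\beta^\circ-\vartheta_j)+\mathbb E\big[X\{f(X^\top\beta^{(2)})-f(X^\top\beta^\circ)\}\big].
$$

Here $H$ is as in Lemma 1, with $h(x)$ the average of $\dot f$ between $x^\top\vartheta_j$ and $x^\top\beta^\circ$. The first term satisfies (5.2) for small $\kappa$. The second has norm at most $C\sqrt\nu\le\kappa t_j/8$ for large $K_1$. Induction with Lemma 3 gives $\|b-\beta^\circ\|\le\min(B,t_{\min})$. Consequently,

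$$
\|b-\beta^{(2)}\|\le3B,\qquad \|b-\beta^{(2)}\|^2\le C\varepsilon. \tag{5.4}
$$

*Step 2.* The remainder in Lemma 2 vanishes at $\Gamma=0$. Thus $G=H\Delta+\xi$, where $H$ has eigenvalues in $[\kappa_0,\kappa_0^{-1}]$ and $\|\xi\|_{(Ad)}\le e_0:=C\sqrt{AL}$. Since $\Delta$ is $d$-sparse,

$$
\kappa_0\|\Delta\|-e_0\le N\le\kappa_0^{-1}\|\Delta\|+e_0.
$$

If $N\le K_2\sqrt L$, then $\|\Delta\|\le C\sqrt L$. For large $K_4$, (3.2) holds with $\hat\Delta=0$ and $\lambda=1$.

Otherwise $e_0\le\kappa_0^2N/8$, provided $K_2$ is large. Hence

$$
\kappa_0N/2\le\|\Delta\|\le2N/\kappa_0. \tag{5.5}
$$

In particular, $N\le4B/\kappa_0$, so the algorithm continues. The second inequality in (3.2) also follows. Every entry of $G-[G]_{Ad}$ is at most $N/\sqrt{Ad}$ in absolute value. Therefore

$$
\frac{[G]_{Ad}^\top\Delta}{\|\Delta\|}\ge\kappa_0\|\Delta\|-e_0-\frac N{\sqrt A}\ge\frac{\kappa_0^2N}{4}>0. \tag{5.6}
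$$

*Step 3.* The target is $\Delta$, which is within $t_0$ of zero by (5.5). If $\|\vartheta_j-\Delta\|\le t_j$, then $\|\vartheta_j\|\le4N/\kappa_0$. The first term in Lemma 2 satisfies (5.2) for small $\kappa$. By (5.1) and (5.4), the second has norm at most $CN\varepsilon\le\kappa t_j/8$ for large $K_3$.

By induction, the output is within $t_*$ of $\Delta$. Put $\lambda=\hat D/\|\Delta\|$. Since the interval defining $\hat D$ contains $\|\Delta\|$,

$$
\|\lambda\Delta-\Delta\|=\big|\hat D-\|\Delta\|\big|\le t_*,\qquad \kappa_0^2/4\le\lambda\le4/\kappa_0^2. \tag{5.7}
$$

*Step 4.* The target is $\vartheta^*=\lambda\Delta$, which has norm $\hat D$. By (5.6), it is within $\sqrt2\hat D$ of $\vartheta_0$.

Suppose that $\vartheta=\vartheta_j$ is $Ad$-sparse, has norm $\hat D$, and satisfies $\|\vartheta-\vartheta^*\|\le t=t_j$. Write $u=u_j$, $w=w_j$, $\Pi=I-uu^\top$ and $v=\Pi\vartheta^*$. The angle between $\vartheta$ and $\vartheta^*$ is at most a right angle, so

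$$
\tfrac12\|\vartheta^*-\vartheta\|^2\le\|v\|^2\le\|\vartheta^*-\vartheta\|^2. \tag{5.8}
$$

We have $\Delta-\vartheta=\lambda^{-1}v+au$, where $|a|\le t_*+t$ by (5.7). Lemma 2 gives

$$
\Pi\,\mathbb E\psi(\vartheta,\pi_{u,w})=\lambda^{-1}\Pi Hv+a\,\Pi\,\mathbb E[\pi hX(u^\top X)]+\Pi\,\mathbb E[\pi X\,\mathrm{rem}(X)].
$$

Let $g$ be the first term. Then $g^\top(\vartheta^*-\vartheta)=\lambda^{-1}v^\top Hv$. By Lemma 1, (5.7) and (5.8), $g$ satisfies (5.2) for small $\kappa$.

On the band, $|u^\top X|\le w$ and $|\vartheta^\top X|\le\hat Dw$. By (5.1) and (5.4), the other two terms have total norm at most

$$
Cw(|a|+\hat D\varepsilon)\le C'w(t_*+t)\le2C'c_1t\le\kappa t/8
$$

for small $c_1$.

Lemma 3 now gives $\|[z]_{Ad}-\vartheta^*\|\le qt$ for $z=\vartheta+\kappa^3\Pi G_j$. Since $u$ is $Ad$-sparse, $\|[z]_{Ad}\|\ge u^\top z=\hat D$. Rescaling is therefore the projection onto the ball of radius $\hat D$. That ball contains $\vartheta^*$, so rescaling does not increase the error. By induction, $\|\hat\Delta-\lambda\Delta\|\le\hat\tau$. ∎

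### Proof of Theorem 3

Work on the event (3.2). Each null index in $S(r)$ contributes more than $2\hat\tau^2/(\alpha r)$ to $\|\hat\Delta-\lambda\Delta\|^2$. There are thus at most $\alpha r/2$ such indices. This gives $\mathrm{FDP}\le\alpha/2$ on the event, and hence $\mathrm{FDR}\le\alpha/2+1/p\le\alpha$.

For large $C$, each of the $m$ given indices satisfies
$$\lambda|\Delta_j|>\hat\tau\big\{\sqrt{4/(\alpha m)}+\sqrt{2/(\delta m)}\big\}.$$
At most $\delta m/2$ of them have $|\hat\Delta_j-\lambda\Delta_j|>\hat\tau\sqrt{2/(\delta m)}$. The others number at least $r_0=\lceil m/2\rceil$ and belong to $S(r_0)$. Hence $\hat r\ge r_0$ and they are all rejected. The expected missed fraction is at most $\delta/2+1/p\le\delta$. ∎

### Proof of Theorem 4

**Step 1: Construction of the alternatives.** Split $X=(X_1,W,W')$, where $W$ has $p_1=\lfloor p/3\rfloor$ coordinates and $W'$ has the remaining $p_2\ge p/2$. Let $x=(X_1,W)$ be standard Gaussian.

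Put $a=\min(D,1)/4$, and take $0<t\le a$ and $0\le\sigma^2\le1/2$. For a set $T$ of $d-1$ coordinates of $W$ and a unit vector $\omega\in\mathbb R^{p_2}$, define

$$
\beta^{(1)}=\Big(a,\ \frac{t1_T}{\sqrt{d-1}},\ \sigma\omega\Big),\qquad \beta^{(2)}=\Big(-a,\ -\frac{t1_T}{\sqrt{d-1}},\ \sigma\omega\Big).
$$

Both vectors have norm at most one. Their difference has norm at most $D$ and has $d$ nonzero entries, each at least $t/\sqrt d$.

With $Z\sim N(0,1)$, put

$$
z_0=aX_1,\qquad z_T=z_0+\frac{t\,1_T^\top W}{\sqrt{d-1}},\qquad m(z,s)=\mathbb E\tanh\frac{z+\sqrt sZ}{2}.
$$

Let $v_T(x)$ be the solution $v\in[1/2,3/2]$ of

$$
m(z_T,\sigma^2v)=m(z_0,\sigma^2) \tag{5.9}
$$

when there is exactly one. Set $v_T(x)=1$ otherwise.

The designs below satisfy $\omega^\top W'\mid x\sim N(0,v_T(x))$. Then $Y=2y-1$ has conditional mean $m(z_T,\sigma^2v_T(x))$ given $x$ in group 1, and the negative of this in group 2. Let $Q_T$ be the law of $(x,Y)$ in group 1. Let $Q_0$ be the corresponding law with conditional mean $m(z_0,\sigma^2)$.

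**Lemma 4.** *$\mathrm{KL}(Q_T\|Q_0)\le C\min\{t^2,\ t^3/(a\sigma^2)\}$, where the second term is infinite if $\sigma=0$.*

*Design (i).* Let $T$ be uniform over all sets of size $d-1$, and let $\omega$ be uniform on $\{\pm p_2^{-1/2}\}^{p_2}$. Take

$$
W'\mid x\sim N\big(0,\ I+(v_T(x)-1)\omega\omega^\top\big).
$$

Set $\sigma^2=c_2\nu'$ if $D\nu'\ge\sqrt L$, and $\sigma=0$ otherwise. Here $c_2\le1/2$ is a small constant. Condition (A2) holds because $\sigma^2\le\nu$ and $d\le k$.

*Design (ii).* Let $\gamma'=(1-2\gamma)/3$ and $J=\lfloor p^{\gamma'}\rfloor$. Choose disjoint sets $T_1,\dots,T_J$ of size $d-1$. Split $W'$ into $J$ blocks, each of size at least $\lfloor p_2/J\rfloor$. Given $x$, let the blocks be independent, with block $i$ distributed as $N(0,v_{T_i}(x)I)$. This defines one distribution $P$, with diagonal covariance.

Draw $i$ uniformly and set $T=T_i$. Give $\omega$ exactly $k'=\lfloor k/2\rfloor$ entries equal to $k'^{-1/2}$, placed uniformly in block $i$. Set $\sigma^2=c_2\varepsilon_k$. Both regression vectors are $k$-sparse.

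We check (A1) for both designs. Write $V=(V_1,V_2)$ according to $(x,W')$, and let $S=V_2V_2^\top$. Given $x$, the vector $V_2W'$ is centered Gaussian with covariance between $S/2$ and $3S/2$. Comparing densities on the range of $S$, its law lies between the measures $\frac13N(0,S/2)$ and $3N(0,3S/2)$. Integrating over $x$ and using $V_1V_1^\top+S=I$ gives

$$
\tfrac13N(0,I-S/2)\le\operatorname{law}(VX)\le3N(0,I+S/2).
$$

The density of $VX$ thus lies between $e^{-\|z\|^2}/19$ and $e^{-\|z\|^2/3}$. This implies (A1) for $M\ge20$.

**Step 2: Hiding the baseline.**

**Lemma 5.** *Let $(F_i,U_i)$, $i\le2n$, be independent pairs with $U_i$ real. Let $\Xi_i\sim N(0,I_{p'})$ be independent of these pairs and of each other. For a unit vector $\omega$, let $\mathbb P_\omega$ be the joint law of*
$$\big(F_i,\ \omega U_i+(I-\omega\omega^\top)\Xi_i\big)_{i\le 2n},$$
*and let $\mathbb Q$ be that of $(F_i,\Xi_i)_{i\le2n}$. Suppose that, for every $i$,*

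$$
\chi^2\big(\operatorname{law}(F_i,U_i)\,\|\,\operatorname{law}(F_i)\otimes N(0,1)\big)\le I_0,\qquad \mathbb E[\mathbb E(U_i\mid F_i)^2]\le I_1.
$$

*(a) If $\omega$ is uniform on $\{\pm p'^{-1/2}\}^{p'}$ and $s=nI_1/\sqrt{p'}+2nI_0/p'<1/2$, then*
$$\chi^2(\mathbb E_\omega\mathbb P_\omega\|\mathbb Q)\le e^s(1-2s)^{-1/2}-1.$$

*(b) If $\omega$ has $k'$ uniformly placed entries equal to $k'^{-1/2}$, then*
$$\chi^2(\mathbb E_\omega\mathbb P_\omega\|\mathbb Q)\le\exp\{(k'^2/p')e^{2nI_0/k'}\}-1.$$

To bound $I_0$ and $I_1$, fix $z$ and $s\le1$. Let $Y\in\{\pm1\}$ have conditional mean $g=\tanh\{(z+\sqrt sZ)/2\}$ given $Z$, and put $m=\mathbb Eg$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}g\le\frac s4\,\mathbb E(1-g^2)^2\le \frac s4(1-m^2).$$
Direct calculation then yields

$$
\begin{aligned}
\chi^2\big(\operatorname{law}(Y,Z)\,\|\,\operatorname{law}(Y)\otimes N(0,1)\big)&=\frac{\operatorname{Var}g}{1-m^2}\le\frac s4,\\
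\mathbb E[\mathbb E(Z\mid Y)^2]&=\frac{(\mathbb EZg)^2}{1-m^2}\le\frac s4.
\end{aligned} \tag{5.10}
$$

Since $\log f$ is 1-Lipschitz, we also have

$$
\Pr(Y=y\mid Z)\le Ce^{|Z|}\Pr(Y=y). \tag{5.11}
$$

Let $\mathbb Q_T$ be the following law for the full data. In group 1, $(x,Y)\sim Q_T$, and in group 2, $(x,-Y)\sim Q_T$. In design (i), $W'$ is an independent standard Gaussian vector. In design (ii), $W'$ has its conditional law under $P$ and is independent of $Y$ given $x$. Define $\mathbb Q_0$ from $Q_0$ in the same way. We now fix $T$ and compare the mixture over $\omega$ with $\mathbb Q_T$.

In design (i), the two laws are equal if $\sigma=0$. Otherwise $2B\sqrt p/n\ge D\nu'\ge\sqrt L$, so $n/p\to0$. Apply Lemma 5(a) with $F=(x,Y)$ and $U=\sqrt{v_T(x)}Z$. By (5.10), we may take $I_1=\sigma^2$. By (5.11), the density of $(F,U)$ relative to $\operatorname{law}(F)\otimes N(0,1)$ is at most $C\exp(U^2/6+2|U|)$. We may therefore take $I_0=C$, and then $s\le2c_2+o(1)$.

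In design (ii), divide the selected block by $\sqrt{v_T(x)}$. Let $F$ consist of $x$, $Y$ and the other blocks. By (5.10), Lemma 5(b) applies with $I_0=\sigma^2$ and $p'\ge cp^{1-\gamma'}$. Since $k'\ge k/3$,

$$
(k'^2/p')e^{2n\sigma^2/k'}\le Cp^{-2\gamma'+6c_2}\to0
$$

for small $c_2$.

Hence, for any fixed $\eta>0$, we can choose $c_2$ so that in both designs the mixture is within total variation $\eta$ of $\mathbb Q_T$, for every $T$ and all large $n$.

**Step 3: From information to power.** Consider the event

$$
E=\{|\hat S|\le d/\eta,\ \ |\hat S\cap T|\ge\eta d\}.
$$

Let $q_0$ be its probability when the data follow $\mathbb Q_0$ independently of $T$.

In design (i), a union bound over subsets of $\hat S$ of size $\lceil\eta d\rceil$ gives $q_0\le\{d^2/(\eta p_1)\}^{\lceil\eta d\rceil}$. In design (ii), the $T_i$ are disjoint, so $q_0\le1/(\eta^2J)$. Thus $\log(1/q_0)\ge c\mathcal H$, where $\mathcal H=d\log p$ in design (i) and $\mathcal H=\log p$ in design (ii). Choose

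$$
t=c_3\max\big\{\sqrt{\mathcal H/n},\ (a\sigma^2\mathcal H/n)^{1/3}\big\}. \tag{5.12}
$$

Since $\mathcal H/n\le L\le16a^2$, we have $t\le a$ when $c_3\le1/4$.

Apply the data-processing inequality to the indicator of $E$. Lemma 4 gives

$$
\mathbb E_T\mathbb Q_T(E)\le\frac{2n\max_T\mathrm{KL}(Q_T\|Q_0)+\log2}{\log(1/q_0)}\le\eta
$$

for small $c_3$ and large $n$. By Step 2, $E$ has probability at most $2\eta$ under the actual prior mixture.

If $|\hat S|>d/\eta$, then $\mathrm{FDP}\ge1-\eta$. For a procedure with FDR at most $\alpha$, it follows that

$$
\Pr(|\hat S\cap T|\ge\eta d)\le\alpha':=\frac{\alpha}{1-\eta}+2\eta.
$$

The expected fraction of missed differences, averaged over the prior, is therefore at least

$$
(1-\alpha')\frac{d-1}{d}-\eta\ge\frac{1-\alpha'}2-\eta.
$$

This exceeds $\delta$ for small $\eta$, because $\alpha+2\delta<1$. Hence $\rho^*\ge t/\sqrt d$. Substituting (5.12) and $a\asymp D$ proves both parts. When $\sigma=0$ in design (i), the second term of the claimed bound is at most the first. ∎

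### Proof of Theorem 1

Under $H_0$, the $\xi_i$ are independent and symmetric. For each $j$, condition on $|\xi_{1j}|,\dots,|\xi_{nj}|$ and apply Hoeffding's inequality to the signs. The $j$th ratio exceeds $2\log(2p/\alpha)$ with probability at most $\alpha/p$. A union bound gives the level.

In general $\mathbb E\xi_i=H\Delta$, with $H$ as in Lemma 1 and $h(x)$ the average of $\dot f$ between $x^\top\beta^{(2)}$ and $x^\top\beta^{(1)}$. Since $\Delta^\top H\Delta\ge c\|\Delta\|^2$, some $j$ has $|\mathbb E\xi_{ij}|\ge c\|\Delta\|/\sqrt d$. Also $\mathbb E\xi_{ij}^2\le C$. By Chebyshev's and Markov's inequalities, with probability at least $1-\delta$,

$$
\Big|\sum_i\xi_{ij}\Big|\ge \frac{cn\|\Delta\|}{\sqrt d}-C\sqrt n,\qquad \sum_i\xi_{ij}^2\le Cn.
$$

The test then rejects if $\|\Delta\|/\sqrt L$ is large enough.

For the lower bound, which parallels Theorem 2 of Ma, Cai and Li (2021), take $P=N(0,I)$, $\beta^{(2)}=0$ and $\beta^{(1)}=\sigma\omega$ with $\sigma^2=c^2L$. Let $\omega$ have $d$ uniformly placed entries equal to $d^{-1/2}$. Apply Lemma 5(b) with $F=Y$ and $I_0=\sigma^2/4$, as (5.10) allows. The law $\mathbb Q$ is the null law with both vectors zero. The divergence tends to zero for small $c$. ∎

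### Proof of Proposition 1

Write $X=(X_1,W')$. Let $\omega$ be a uniform normalized sign vector in $\mathbb R^{p-1}$, and let $\sigma^2=c\nu'$.

Under the null, both regression vectors equal $(0,\sigma\omega)$. Group 2 has standard Gaussian covariates. Group 1 has $W'=\sigma X_1\omega+\Xi$, with $(X_1,\Xi)$ standard Gaussian. Under the alternative, both designs are standard Gaussian, $\beta^{(1)}=(\sigma^2,\sigma\omega)$ and $\beta^{(2)}=(0,\sigma\omega)$. For small $c$, these parameters belong to the enlarged space.

In each group, $F=(X_1,Y)$ has the same law under the two hypotheses. In every case $U=\omega^\top W'=\sigma'X_1+Z$, with $\sigma'\in\{0,\sigma\}$ and $Z$ standard Gaussian and independent of $X_1$. By (5.10), we may take $I_1=3\sigma^2$. By (5.11), for small $\sigma$ we may take

$$
I_0=C\,\mathbb E\exp\big(\sigma|X_1Z|+\sigma^2X_1^2/2+|Z|\big)\le C'.
$$

For small $c$ and large $n$, Lemma 5(a) places both mixtures within total variation $\eta/2$ of the same law $\mathbb Q$. ∎

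## 6 PROOFS OF TECHNICAL LEMMAS

**Proof of Lemma 1.** Let $\|a\|\le R'$. Applying (A1) to a plane containing $u$ and $a$ gives

$$
\mathbb E[\pi_{u,w}(X)e^{|a^\top X|}]\le2M\int e^{R'(1+|z|)-z^2/M}\,dz\le C.
$$

A constant bound also holds for $\pi\equiv1$. Now use $|v^\top x|\le\|v\|\exp(|v^\top x|/\|v\|)$ and Hölder's inequality for the measure $\pi\,dP$. This proves (5.1), and hence $\|H\|\le C$.

For a unit vector $v\perp u$, integrate the lower bound in (A1) over the rectangle $|u^\top x|\le w/(2M)$, $|v^\top x|\le1/(2M)$. This gives $\mathbb E[\pi_{u,w}(v^\top X)^2]\ge c$. The case $\pi\equiv1$ follows by choosing any $u\perp v$ and $w=1$. Finally, the Cauchy–Schwarz inequality and (5.1) give

$$
c^2\le\mathbb E[\pi h\,(v^\top X)^2]\ \mathbb E[\pi h^{-1}(v^\top X)^2]\le C\,v^\top Hv.\qquad∎
$$

**Proof of Lemma 2.** Define

$$
\Psi(s,e)=\frac{f(s+e)-f(s)}{\dot f(s)}=\int_0^e\frac{\dot f(s+t)}{\dot f(s)}\,dt.
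$$

Put $s=x^\top b$, $z=x^\top\Gamma$, $\zeta=x^\top(\Delta-\Gamma)$ and $e=e(x)$. Since both groups have design $P$, we have $\mathbb E\psi=\mathbb E[\pi(X)X\mu(X)]$, where

$$
\mu(x)=\{\Psi(s+z,e+\zeta)-\Psi(s+z,e)\}+\{\Psi(s+z,e)-\Psi(s,e)\}.
$$

The first bracket equals $h\zeta$, where $h$ is the average of $\dot f(s+z+t)/\dot f(s+z)$ over $t$ between $e$ and $e+\zeta$. The bound on $h$ follows from $|(\log\dot f)'|\le1$.

The second bracket is $\mathrm{rem}(x)$. Since $|(\log\dot f)''|=2\dot f\le1/2$,

$$
|\partial_s\Psi(s,e)|\le\int_0^{|e|}\frac t2\exp(t)\,dt\le\frac{e^2}4\exp|e|
$$

for all $s$. The mean value theorem completes the proof. ∎

**Proof of Lemma 3.** By (5.2), $\|\vartheta+\kappa^3g-\vartheta^*\|^2\le(1-\kappa^4)t^2$. Put $z=\vartheta+\kappa^3G$ and $s=Ar$. Let $J$ be the union of $\operatorname{supp}\vartheta^*$ and the indices kept in $[z]_s$. Then $|J|\le s+r$ and

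$$
\|z_J-\vartheta^*\|\le(1-\kappa^4/2)t+\kappa^4t/4=(1-\kappa^4/4)t.
$$

This proves the claim if $s\ge p$. Otherwise we argue as in Jain, Tewari and Kar (2014). The vector $z_J-[z]_s$ consists of the $|J|-s$ smallest entries of $z_J$. The vector $z_J-\vartheta^*$ agrees with $z_J$ on at least $|J|-r$ indices of $J$. Comparing mean squares gives

$$
\|z_J-[z]_s\|^2\le\frac{|J|-s}{|J|-r}\|z_J-\vartheta^*\|^2\le A^{-1}\|z_J-\vartheta^*\|^2.
$$

Therefore $\|[z]_s-\vartheta^*\|\le(1+\kappa^4/8)(1-\kappa^4/4)t\le qt$. ∎

**Proof of Lemma 4.** Let $0\le s\le1$. The bounds $e^{-|u|}\le\operatorname{sech}^2(u/2)\le4e^{-|u|}$ and Jensen's inequality give

$$
0<\partial_zm(z,s)\le Ce^{-|z|},\qquad 1-m(z,s)^2\ge ce^{-|z|}. \tag{6.1}
$$

Averaging over the sign of $Z$ shows that
$$m(z,s)=\mathbb E\frac{\sinh z}{\cosh z+\cosh(\sqrt sZ)}.$$
Hence, for $s>0$,

$$
-\partial_sm(z,s)=\sinh z\ \mathbb E\frac{Z\sinh(\sqrt sZ)}{2\sqrt s\,\{\cosh z+\cosh(\sqrt sZ)\}^2}.
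$$

We have $Z\sinh(\sqrt sZ)\ge\sqrt sZ^2$ and $\cosh z+\cosh(\sqrt sZ)\le2\cosh z\cosh Z$. It follows that

$$
-\operatorname{sign}(z)\,\partial_sm(z,s)\ge c\min(|z|,1)e^{-|z|}. \tag{6.2}
$$

Let $\zeta=z_T-z_0\sim N(0,t^2)$. By (6.1),

$$
|m(z_T,\sigma^2)-m(z_0,\sigma^2)|\le C|\zeta|e^{|\zeta|}e^{-|z_T|}. \tag{6.3}
$$

By (6.2), (6.3) and the intermediate value theorem, equation (5.9) has exactly one solution outside the event

$$
\mathcal B=\{\sigma^2\min(|z_T|,1)\le C|\zeta|e^{|\zeta|}\}.
$$

Given $\zeta$, the variable $z_T$ has density at most $1/a$, and $a\le1$. Thus

$$
\Pr(\mathcal B\mid\zeta)\le\min\Big\{1,\ \frac{C|\zeta|e^{|\zeta|}}{a\sigma^2}\Big\}.
$$

Where $v_T$ solves (5.9), the conditional laws of $Y$ under $Q_T$ and $Q_0$ coincide. Elsewhere $v_T=1$, and by (6.1) and (6.3) their $\chi^2$-divergence is

$$
\frac{\{m(z_T,\sigma^2)-m(z_0,\sigma^2)\}^2}{1-m(z_0,\sigma^2)^2}\le C\zeta^2e^{3|\zeta|}.
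$$

Consequently $\mathrm{KL}(Q_T\|Q_0)\le C\,\mathbb E[\zeta^2e^{3|\zeta|}\Pr(\mathcal B\mid\zeta)]$. Since $t\le1$, this gives the stated bound. ∎

**Proof of Lemma 5.** Let $\Lambda(F,u)$ be the density of one pair $(F,U)$ relative to $\operatorname{law}(F)\otimes N(0,1)$. Expand it in orthonormal Hermite polynomials in $u$, with coefficients $b_j(F)$. Then
$$b_0=1,\qquad b_1=\mathbb E(U\mid F),\qquad \sum_{j\ge1}\mathbb Eb_j^2\le I_0.$$

The likelihood ratio for this pair is $\Lambda(F,\omega^\top\Xi)$. With $\varrho=\omega^\top\omega'$,

$$
\mathbb E_{\mathbb Q}[\Lambda(F,\omega^\top\Xi)\Lambda(F,\omega'^\top\Xi)]=1+\sum_{j\ge1}\varrho^j\,\mathbb Eb_j^2\le1+\min\{I_0|\varrho|,\ I_1|\varrho|+I_0\varrho^2\}.
$$

For independent $\omega,\omega'$, it follows that

$$
1+\chi^2\le\mathbb E\exp\big(2n\min\{I_0|\varrho|,\ I_1|\varrho|+I_0\varrho^2\}\big).
$$

In (a), $S=\sqrt{p'}\varrho$ is a normalized Rademacher sum, and the exponent is at most $s(1+S^2)$. The claim follows from $\mathbb Ee^{sS^2}\le(1-2s)^{-1/2}$.

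In (b), $k'\varrho$ is hypergeometric. Its moment generating function is at most that of a Binomial$(k',k'/p')$ variable (Hoeffding, 1963, Theorem 4). Hence

$$
1+\chi^2\le\Big(1+\frac{k'}{p'}e^{2nI_0/k'}\Big)^{k'}\le\exp\Big(\frac{k'^2}{p'}e^{2nI_0/k'}\Big).\qquad∎
$$
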